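\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}

\newcommand{\mc}{\mathcal}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\Image}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{propo}[defi]{Proposition}
\newtheorem{theo}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}

\title{On a short convergence proof for the generalized preconditioned Crank-Nicolson Metropolis algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rudolf and Sprungk proved that a spectral gap of the preconditioned Crank-Nicolson (pCN) Metropolis algorithm on a Hilbert space carries over to their generalized pCN algorithm, once the target is restricted to a large ball. A short and elementary proof of this theorem is given. It rests on the observation that, on every ball, the generalized proposal dominates a positive multiple of the pCN proposal. The resulting bound is linear in the spectral gap of the pCN algorithm. In addition, an example shows that the restriction to a ball cannot be dropped.
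\end{abstract}

\section{Introduction}

Let $\mu_0=N(0,C)$ be a Gaussian measure on a separable Hilbert space $\mc H$, and suppose that we want to sample the probability measure
\begin{equation}\label{eq:mu}
 \mu(\d u)=\frac1Z\,\e^{-\Phi(u)}\,\mu_0(\d u),
\end{equation}
where $Z$ normalizes and $\Phi\colon\mc H\to[0,\infty)$ is merely assumed to be measurable. A standard method is the Metropolis algorithm with the \emph{preconditioned Crank-Nicolson (pCN)} proposal $P_0$, see \cite{BRSV08},\cite{CRSW13}. Conditions on $\Phi$ under which its transition kernel $M_0$ has a spectral gap are given in \cite{HSV14} and, more recently, in \cite{KR26}.

Often it pays to adapt the proposal covariance to the target, see \cite{CLM16},\cite{Law14}. For this purpose Rudolf and Sprungk \cite{RS18} introduced the \emph{generalized pCN (gpCN)} proposal $P_\Gamma$, in which $C$ is replaced by $C_\Gamma=(C^{-1}+\Gamma)^{-1}$ with a bounded positive operator $\Gamma$. Their main result \cite[Theorem~20]{RS18} concerns the restrictions $\mu_R$ and $M_{\Gamma,R}$ of the target and of the gpCN Metropolis kernel to the ball of radius $R$. It says that if $\gap(M_0)>0$, then for given $\varepsilon>0$ all sufficiently large $R$ satisfy
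\[
 \|\mu-\mu_R\|_{\rm tv}<\varepsilon\qquad\text{and}\qquad\gap(M_{\Gamma,R})>0 .
\]
In Theorem~\ref{theo:main} we prove this under the same assumptions, together with the estimate $\gap(M_{\Gamma,R})\ge\frac12\e^{-\beta R^2}\gap(M_0)$ for an explicit $\beta$.

The only earlier proof we know of is the original one. There it is shown by holomorphic functional calculus that the means of the two proposals differ by an element of $\Image C^{1/2}$. The Cameron-Martin and Feldman-Hajek theorems then give a density between the proposals, and this density is estimated in $L_p$. The estimate is turned into a comparison of conductances and then, by Cheeger's inequality, into a comparison of the upper ends of the spectra. The lower end requires a separate proof that the Markov operators are positive. The final bound involves the gap of the restricted pCN Metropolis to the power $2p/(p-1)$.

Our starting point is that the difference of the means even factors through $C_\Gamma$. As a consequence, the logarithm of the density is a \emph{continuous} quadratic polynomial in the two states, and so $P_\Gamma\ge c\,P_0$ on each ball for some $c>0$. We can therefore split off a multiple of a pCN step from $M_{\Gamma,R}$ and finish with the triangle inequality, which treats both ends of the spectrum at once. None of the tools listed in the previous paragraph is needed, and no result of \cite{RS18} is assumed.

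Several ingredients are not new. Comparing Markov chains through a pointwise inequality between their kernels is a classical idea, see \cite{Pe73},\cite{CPS90},\cite{Ti98} and, for a recent development, \cite{ALPW22}. Splitting off a minorant goes back to Doeblin. From \cite{RS18} we keep the verification of reversibility, the extension of functions by zero outside the ball, and the observation that the pCN proposal rarely leaves a large ball, see Section~3.2, Lemma~18 and Theorem~19 there.

Section~\ref{sec:pre} fixes the notation and Section~\ref{sec:gpCN} contains the factorization. The theorem is proven in Section~\ref{sec:comp}. Section~\ref{sec:out}, which is not part of the proof, deals with the unrestricted algorithm. A standard formula for Gaussian measures is derived in Appendix~\ref{sec:gauss}.

\section{Preliminaries}\label{sec:pre}

Throughout, $\mc H\neq\{0\}$ is a real separable Hilbert space and $\mc L_+(\mc H)$ is the set of bounded, self-adjoint, positive semidefinite operators on it. The covariance $C\in\mc L_+(\mc H)$ is trace class and injective, so $\Image C^{1/2}$ is dense. All subsets of $\mc H$ are Borel sets.

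\subsection{Reversible kernels and spectral gaps}

Let $\nu$ be a probability measure. A nonnegative kernel $K$, not necessarily of total mass one, is \emph{$\nu$-reversible} if the measure $K(u,\d v)\,\nu(\d u)$ is symmetric in $(u,v)$. We write $Kf(u)=\int f(v)K(u,\d v)$ and denote by $L_2^0(\nu)$ the functions of mean zero in $L_2(\nu)$. For a $\nu$-reversible transition kernel $K$ we set
\[
 \|K\|_\nu:=\sup\{\|Kf\|_{2,\nu}: f\in L_2^0(\nu),\ \|f\|_{2,\nu}\le1\},
 \qquad \gap(K):=1-\|K\|_\nu .
\]
The total variation distance is $\|\nu_1-\nu_2\|_{\rm tv}:=\sup_B|\nu_1(B)-\nu_2(B)|$.

\subsection{Metropolis kernels and their restrictions}

Let $P$ be a $\mu_0$-reversible transition kernel and $\alpha(u,v):=\min\{1,\e^{\Phi(u)-\Phi(v)}\}$. The \emph{Metropolis kernel} with proposal $P$ is
\begin{equation}\label{eq:M}
 M(u,B):=\int_{\mc H}\big[\alpha(u,v)\one_B(v)+(1-\alpha(u,v))\one_B(u)\big]\,P(u,\d v).
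\end{equation}
It is $\mu$-reversible, because rejections only contribute mass on the diagonal and
\begin{equation}\label{eq:sym}
 \alpha(u,v)P(u,\d v)\mu(\d u)=Z^{-1}\min\{\e^{-\Phi(u)},\e^{-\Phi(v)}\}\,P(u,\d v)\mu_0(\d u)
\end{equation}
is symmetric.

For $0<R<\infty$ let $\mc H_R:=\{u\in\mc H:\|u\|<R\}$, where we always take $R$ such that $\mu(\mc H_R)>0$. The \emph{restrictions} of $\mu$ and $M$ are
\[
 \mu_R(B):=\frac{\mu(B\cap\mc H_R)}{\mu(\mc H_R)},\qquad
 M_R(u,B):=M(u,B\cap\mc H_R)+M(u,\mc H_R^c)\,\one_B(u).
\]
Thus $M_R$ also rejects every move out of the ball, and we regard it as a transition kernel on $\mc H_R$. Restricting \eqref{eq:sym} to $\mc H_R\times\mc H_R$ shows that it is $\mu_R$-reversible. Its spectral gap is taken w.r.t.\ $\mu_R$.

\section{The gpCN proposal and its mean}\label{sec:gpCN}

Fix a stepsize $s\in(0,1)$ and put $a:=\sqrt{1-s^2}$. (The value $s=0$, also admitted in \cite{RS18}, gives $M_0=I$, which has no spectral gap.) For $\Gamma\in\mc L_+(\mc H)$ define
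\begin{gather*}
 H_\Gamma:=C^{1/2}\Gamma C^{1/2},\qquad C_\Gamma:=C^{1/2}(I+H_\Gamma)^{-1}C^{1/2},\\
 S:=\sqrt{I-s^2(I+H_\Gamma)^{-1}} .
\end{gather*}
Since $0\le H_\Gamma\le\|\Gamma\|\,C$ and $0\le C_\Gamma\le C$, the first two operators are trace class. The mean of the gpCN proposal is given by the continuous extension $A_\Gamma$ of $C^{1/2}SC^{-1/2}$ from $\Image C^{1/2}$ to $\mc H$. The next lemma shows that this extension exists and provides the factorization on which our proof rests.

\begin{lem}[Factorization of the mean]\label{lem:A}
There is a $G\in\mc L_+(\mc H)$ with $\|G\|\le\|\Gamma\|/a$ such that
\[
 A_\Gamma=aI+s^2C_\Gamma G .
\]
\end{lem}

\begin{proof}
The operators $S$ and $T:=H_\Gamma(S+aI)^{-1}$ are functions of $H_\Gamma$, and $S\ge0$ gives $0\le T\le H_\Gamma/a$. Multiplying the identity $S^2-a^2I=s^2(I+H_\Gamma)^{-1}H_\Gamma$ by $(S+aI)^{-1}$ we get
\begin{equation}\label{eq:S}
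 S=aI+s^2(I+H_\Gamma)^{-1}T .
\end{equation}
For $u=C^{1/2}x$ we have
\[
 0\le\langle Tx,x\rangle\le a^{-1}\langle H_\Gamma x,x\rangle=a^{-1}\langle\Gamma u,u\rangle .
\]
Hence the symmetric form $\langle TC^{-1/2}u,C^{-1/2}u'\rangle$ on the dense subspace $\Image C^{1/2}$ is nonnegative and bounded, with norm at most $\|\Gamma\|/a$. Let $G\in\mc L_+(\mc H)$ represent its continuous extension. Then $C^{1/2}GC^{1/2}=T$, and \eqref{eq:S} yields $(aI+s^2C_\Gamma G)C^{1/2}=C^{1/2}S$.
\end{proof}

The \emph{gpCN proposal} and its special case $\Gamma=0$, the \emph{pCN proposal}, are
\[
 P_\Gamma(u,\cdot):=N(A_\Gamma u,s^2C_\Gamma),\qquad P_0(u,\cdot)=N(au,s^2C).
\]
They are $\mu_0$-reversible. Indeed, $P_\Gamma(u,\d v)\mu_0(\d u)$ is a centered Gaussian measure. By $A_\Gamma C^{1/2}=C^{1/2}S$ its covariance has the diagonal blocks $C$ and $A_\Gamma CA_\Gamma^*+s^2C_\Gamma=C$, and both off-diagonal blocks equal $C^{1/2}SC^{1/2}$. We write $M_\Gamma$ for the Metropolis kernel with proposal $P_\Gamma$ and $M_{\Gamma,R}$ for its restriction.

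\section{Comparison of gpCN and pCN Metropolis}\label{sec:comp}

We first state a comparison lemma for general proposals, then verify its main hypothesis for the gpCN proposal, and finally deduce the theorem.

\subsection{Comparison by splitting}

\begin{lem}[Comparison on a ball]\label{lem:comp}
Let $M$ and $M'$ be Metropolis kernels with $\mu_0$-reversible proposals $P$ and $P'$. Assume that for some $c\in(0,1]$ and $\theta\ge0$
\[
 P'(u,B)\ge c\,P(u,B)\quad\text{and}\quad P(u,\mc H_R^c)\le\theta
 \qquad\text{for all } u\in\mc H_R,\ B\subseteq\mc H_R .
\]
Then $\gap(M'_R)\ge c\,(\gap(M)-2\theta)$.
\end{lem}

\begin{proof}
Discarding in \eqref{eq:M} the proposals outside the ball gives the kernel
\[
 K(u,B):=\int_{\mc H_R}\big[\alpha(u,v)\one_B(v)+(1-\alpha(u,v))\one_B(u)\big]\,P(u,\d v)
\]
on $\mc H_R$, which is $\mu_R$-reversible by \eqref{eq:sym}. The integrand is nonnegative and does not depend on the proposal, so $M'_R(u,B)\ge M'(u,B)\ge cK(u,B)$ for $u\in\mc H_R$ and $B\subseteq\mc H_R$. Thus
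\[
 M'_R=cK+L
\]
with a nonnegative $\mu_R$-reversible kernel $L$, whose mass is
\[
 L(u,\mc H_R)=1-cP(u,\mc H_R)\le m:=1-c+c\,\theta .
\]
Let $f\in L_2^0(\mu_R)$ with $\|f\|_{2,\mu_R}\le1$. By the Cauchy-Schwarz inequality and reversibility,
\[
 \|Lf\|_{2,\mu_R}^2\le m\iint f(v)^2\,L(u,\d v)\,\mu_R(\d u)
 =m\int f(v)^2\,L(v,\mc H_R)\,\mu_R(\d v)\le m^2 .
\]
To estimate $Kf$, extend $f$ by zero outside $\mc H_R$. Then $f\in L_2^0(\mu)$ and $\|f\|_{2,\mu}\le\mu(\mc H_R)^{1/2}$, so that
\[
 \|Mf\|_{2,\mu_R}\le\mu(\mc H_R)^{-1/2}\|Mf\|_{2,\mu}\le\|M\|_\mu .
\]
Moreover, for $u\in\mc H_R$,
\[
 |Mf(u)-Kf(u)|=|f(u)|\int_{\mc H_R^c}(1-\alpha(u,v))\,P(u,\d v)\le\theta\,|f(u)| .
\]
Hence $\|Kf\|_{2,\mu_R}\le\|M\|_\mu+\theta$, and the triangle inequality gives
\[
 \|M'_Rf\|_{2,\mu_R}\le c\,(\|M\|_\mu+\theta)+m=1-c\,(\gap(M)-2\theta).\qedhere
\]
\end{proof}

\subsection{Minorization of the gpCN proposal}

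We use the usual formula for completing the square in a Gaussian density: for $b\in\mc H$,
\begin{equation}\label{eq:gauss}
 \frac{\d N(C_\Gamma b,C_\Gamma)}{\d\mu_0}(w)
 =D\exp\Big(-\tfrac12\langle\Gamma w,w\rangle+\langle b,w\rangle-\tfrac12\langle C_\Gamma b,b\rangle\Big),
\end{equation}
where $D:=\sqrt{\det(I+H_\Gamma)}\in[1,\infty)$. A proof is included in Appendix~\ref{sec:gauss}.

\begin{lem}[Minorization on balls]\label{lem:minor}
For all $u\in\mc H_R$ and $B\subseteq\mc H_R$ we have
\[
 P_\Gamma(u,B)\ge\e^{-\beta R^2}P_0(u,B),\qquad
 \beta:=\frac{2\|\Gamma\|}{s^2}+\frac{2\|\Gamma\|}{a}+\frac{\|C\|\,\|\Gamma\|^2}{2a^2}.
\]
\end{lem}

\begin{proof}
Put $b:=sGu$. The bijection $w\mapsto au+sw$ maps $\mu_0$ to $P_0(u,\cdot)$ and, by Lemma~\ref{lem:A}, it maps $N(C_\Gamma b,C_\Gamma)$ to $P_\Gamma(u,\cdot)$. So the density of $P_\Gamma(u,\cdot)$ w.r.t.\ $P_0(u,\cdot)$ at $v$ is \eqref{eq:gauss} with $w=(v-au)/s$. For $u,v\in\mc H_R$ we have $\|w\|\le2R/s$ and $\|b\|\le s\|\Gamma\|R/a$. Since $\|C_\Gamma\|\le\|C\|$, the exponent in \eqref{eq:gauss} is then at least $-\beta R^2$.
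\end{proof}

\subsection{Spectral gap on large balls}

The two lemmas combine to give \cite[Theorem~20]{RS18}, with an explicit bound.

\begin{theo}[Spectral gap of restricted gpCN Metropolis]\label{theo:main}
Let $\mu$ be given by \eqref{eq:mu} and suppose that $\gap(M_0)>0$. For every $\varepsilon\in(0,1)$ there is an $R_0\in(0,\infty)$ such that for all $R\in[R_0,\infty)$ and all $\Gamma\in\mc L_+(\mc H)$
\[
 \|\mu-\mu_R\|_{\rm tv}<\varepsilon\qquad\text{and}\qquad
 \gap(M_{\Gamma,R})\ge\tfrac12\,\e^{-\beta R^2}\gap(M_0)>0,
\]
with $\beta$ as in Lemma~\ref{lem:minor}.
\end{theo}

\begin{proof}
If $\|u\|<R\le\|au+sw\|$, then $s\|w\|\ge(1-a)R\ge s^2R/2$. Markov's inequality therefore gives, for $u\in\mc H_R$,
\[
 P_0(u,\mc H_R^c)\le\mu_0(\{w:\|w\|\ge sR/2\})\le\frac{4\tr C}{s^2R^2}=:\theta_R .
\]
Choose $R_0$ with $\mu(\mc H_{R_0}^c)<\varepsilon$ and $\theta_{R_0}\le\gap(M_0)/4$, and let $R\ge R_0$. Then $\mu(\mc H_R)>0$ and $\|\mu-\mu_R\|_{\rm tv}=\mu(\mc H_R^c)<\varepsilon$. By Lemma~\ref{lem:minor} we may apply Lemma~\ref{lem:comp} with $P=P_0$, $P'=P_\Gamma$, $c=\e^{-\beta R^2}$ and $\theta=\gap(M_0)/4$, which gives the bound on the gap.
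\end{proof}

\section{Outlook on the unrestricted gpCN Metropolis}\label{sec:out}

In \cite[Section~4.5]{RS18} it is conjectured that $\gap(M_0)>0$ already implies $\gap(M_\Gamma)>0$. In the generality of Theorem~\ref{theo:main} this fails, even in dimension one. The idea is to place wells of $\Phi$ along a geometric sequence which the pCN proposal follows and the gpCN proposal misses.

We use the following known criterion. Let $K$ be a reversible, irreducible and aperiodic transition kernel on $\mathbb R$. Suppose that $KV\le\lambda V+\kappa\one_J$ for a function $V\colon\mathbb R\to[1,\infty)$, constants $\lambda<1$ and $\kappa<\infty$, and a small set $J$. Then $K$ is geometrically ergodic \cite[Theorem~15.0.1]{MT09}, and hence $\gap(K)>0$, see \cite{RR97},\cite{GLR24}.

\begin{propo}[Necessity of the restriction]
Let $\mc H=\mathbb R$, $C=1$ and $s\in(0,1)$. Set
\[
 I_k:=[a^{-k}-1,a^{-k}+1],\qquad E:=\bigcup_{k\ge0}I_k,\qquad\Phi(u):=|u|\,\one_{E^c}(u).
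\]
Then $\gap(M_0)>0$, but $\gap(M_\Gamma)=0$ for every $\Gamma>0$.
\end{propo}

\begin{proof}
The pCN proposal is $v=au+s\xi$ with $\xi\sim N(0,1)$. Let $|u|>2$ and consider the event $s|\xi|\le1-a$, whose probability is some $p>0$. On this event $|v|\le|u|-(1-a)|u|/2$, and $v$ is accepted. Indeed, if $u\notin E$, then $\Phi(v)\le|v|\le\Phi(u)$, and if $u\in I_k$, then $k\ge1$ and $v\in I_{k-1}$. From any state, a step increases the modulus by at most $|\xi|$. So $V(u):=1+|u|$ satisfies
\[
 M_0V(u)\le V(u)+1-\tfrac12\,p(1-a)\,|u|\,\one_{\{|u|>2\}},
\]
which gives the drift condition with a large compact interval $J$. For $u,v$ in any compact interval, $\alpha(u,v)$ and the proposal density are bounded away from zero. Thus $M_0$ is irreducible and aperiodic, $J$ is small, and $\gap(M_0)>0$.

Now let $\Gamma>0$, so that $a<A_\Gamma<1$. For $k\ge1$ and $u\in I_k$ we have
\[
 \dist(A_\Gamma u,E)\ge d_k:=\min\{A_\Gamma-a,\,1-A_\Gamma\}\,a^{-k}-2 .
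\]
Further, $\Phi(u)=0$, and $\Phi\ge\dist(\cdot,E)$ because $0\in E$. The proposal $A_\Gamma u+sC_\Gamma^{1/2}\xi$ is therefore accepted with probability at most $\e^{-d_k}\,\mathbb E\,\e^{|\xi|}$. Testing $I-M_\Gamma$ with the function $\one_{I_k}-\mu(I_k)$ gives
\[
 \gap(M_\Gamma)\le\frac{\int_{I_k}M_\Gamma(u,I_k^c)\,\mu(\d u)}{\mu(I_k)\,\mu(I_k^c)}
 \le\frac{\e^{-d_k}\,\mathbb E\,\e^{|\xi|}}{\mu(I_k^c)}\longrightarrow0
 \qquad\text{as }k\to\infty.\qedhere
\]
\end{proof}

The function $\Phi$ in this example oscillates strongly. We do not address whether the conjecture holds under regularity assumptions such as those of \cite{HSV14}.

\appendix
\section{Completing the square for Gaussian measures}\label{sec:gauss}

Formula \eqref{eq:gauss} is the conjugacy of Gaussian priors and quadratic potentials familiar from linear Bayesian inverse problems, see for example \cite{St10}. It reduces to a one-dimensional integral as follows.

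Let $(e_k)$ be an orthonormal basis with $H_\Gamma e_k=\lambda_ke_k$. Then $D^2=\prod_k(1+\lambda_k)$, which is finite since $H_\Gamma$ is trace class. For independent $\xi_k\sim N(0,1)$ the sums $W_n:=\sum_{k\le n}\xi_kC^{1/2}e_k$ converge in mean square to a random variable with law $\mu_0$. Fix $z\in\mc H$ and put $z_k:=\langle C^{1/2}z,e_k\rangle$ and $F(w):=\exp(-\frac12\langle\Gamma w,w\rangle+\langle z,w\rangle)$. Then
\[
 \mathbb E\,F(W_n)=\prod_{k\le n}\mathbb E\,\e^{-\lambda_k\xi_k^2/2+z_k\xi_k}
 =\prod_{k\le n}\frac1{\sqrt{1+\lambda_k}}\exp\Big(\frac{z_k^2}{2(1+\lambda_k)}\Big).
\]
The function $F$ is continuous and $\mathbb E\,F(W_n)^2\le\mathbb E\,\e^{2\langle z,W_n\rangle}\le\e^{2\langle Cz,z\rangle}$. By uniform integrability we may let $n\to\infty$ and obtain
\[
 \int_{\mc H}F\,\d\mu_0=D^{-1}\exp\big(\tfrac12\langle C_\Gamma z,z\rangle\big).
\]
Let $\nu$ be the measure whose $\mu_0$-density is the right-hand side of \eqref{eq:gauss}. The choice $z=b+h$ gives
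\[
 \int_{\mc H}\e^{\langle h,w\rangle}\,\nu(\d w)
 =\exp\big(\langle C_\Gamma b,h\rangle+\tfrac12\langle C_\Gamma h,h\rangle\big),\qquad h\in\mc H .
\]
Hence $\nu$ is a probability measure under which each $\langle h,\cdot\rangle$ is normal with mean $\langle C_\Gamma b,h\rangle$ and variance $\langle C_\Gamma h,h\rangle$, that is, $\nu=N(C_\Gamma b,C_\Gamma)$. \qed

\end{document}
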